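# A Short Proof of the Structural Stabilizability Criterion for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the graph-theoretic criterion of Li, Chen, Pequito, Pappas and Preciado for structural stabilizability of continuous-time linear systems with symmetric state matrices. The main step is a scaling argument. If $A$ is symmetric and every state of $(A,B)$ is reachable from an input, then for almost every positive diagonal matrix $D$, the pair $(DAD,DB)$ has no uncontrollable nonzero eigenvalue. We prove this by solving the eigenvector equation for $D$. No structural controllability theorem, simplicity of the spectrum, or cactus decomposition is needed. The same argument recovers the results of those authors on the maximum dimension of the stabilizable subspace.

## I. Introduction

The links of a network are often known when their weights are not. Structural systems theory, which began with Lin [1], asks which control properties the links alone make possible. An undirected network carries the same weight in both directions of a link, so the classical theorems for independent weights [1], [2] do not apply to it directly.

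Li, Chen, Pequito, Pappas and Preciado [3, Theorem 1] characterized the undirected networks that admit stabilizable weights: every unreachable state must have a self-loop, and the reachable states must satisfy Hall's condition. The hard part is to find symmetric weights that make the reachable part controllable, and for this [3] cites the companion paper [4]. The argument in [4] has three stages. It computes the generic rank, proves with resultants and the Hoffman–Wielandt theorem that the nonzero eigenvalues are generically simple, and then shows that these simple modes are generically controllable. Menara, Bassett and Pasqualetti [5] characterize symmetric structural controllability by another route, through a symmetric version of Lin's cactus decomposition.

Our proof rests on diagonal scaling, which has precedents. The closest is the result of Zhao, Chen, Guan and Wang [6, Corollary 2] that a connected leader–follower network with Laplacian $L$ becomes controllable when $L$ is replaced by $LK$, for almost every diagonal $K$. Diagonal scalings also fit the linear parameterizations of Corfmat and Morse [7], and the full-rank case of our Lemma 2 could be derived from their criterion (see [8, Proposition 3]). Counting dimensions to obtain generic properties of eigenvectors is a familiar idea from transversality theory [9]. We invoke none of these results. What we add is a direct, elementary proof of the scaling lemma, and the observation that it replaces the spectral analysis behind [3].

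The contributions are two-fold. First, we prove Theorem 1 of [3] in full from three textbook facts: the Popov–Belevitch–Hautus (PBH) test, Hall's theorem, and the fact that smooth maps between spaces of equal dimension preserve null sets. The last two stages of [4] are replaced by one explicit formula, and no induction over the graph takes their place. Second, we derive Theorem 2 of [3], on the stabilizable subspace, from the same lemmas. We do not revisit the attack and recovery problems of [3].

Section II states the problems, and Section III collects the tools. Section IV contains the results, whose proofs are in the Appendix. Section V works through an example, and Section VI concludes.

## II. Problem Formulations

We study the system
$$\dot x=Ax+Bu,\qquad A=A^\top\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}. \tag{1}$$
Its controllable subspace is the image of $Q(A,B)=[B,AB,\dots,A^{n-1}B]$. Its *stabilizable subspace* consists of the initial states from which some input achieves $x(t)\to0$. We write $\text{s-dim}(A,B)$ for the dimension of this subspace. The pair is *stabilizable* when $\text{s-dim}(A,B)=n$.

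**Definition 1 (Structural Pair).** A *structural pair* consists of patterns $\bar A=\bar A^\top\in\{0,\star\}^{n\times n}$ and $\bar B\in\{0,\star\}^{n\times m}$. A *realization* is a real pair $(A,B)$, with $A=A^\top$, that vanishes wherever the patterns have a $0$.

**Definition 2 (Structural Stabilizability [3]).** A structural pair is *structurally stabilizable* if one of its realizations is stabilizable. The largest value of $\text{s-dim}$ over its realizations is denoted by $\text{m-dim}(\bar A,\bar B)$.

The two analysis problems of [3] are the following.

**Problem 1.** Decide from the patterns whether $(\bar A,\bar B)$ is structurally stabilizable.

**Problem 2.** Determine, or bound, $\text{m-dim}(\bar A,\bar B)$.

**Remark 1.** As in [3], a $\star$-entry may take the value zero. Our proofs also cover the convention in which all $\star$-entries must be nonzero.

## III. Preliminaries

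### A. System Theory

For a pair as in (1) and $\lambda\in\mathbb R$, let
$$W_\lambda(A,B)=\{v\in\mathbb R^n: Av=\lambda v,\ B^\top v=0\}.$$
In particular, $W_0$ is the left kernel of $[A,B]$, so
$$\dim W_0=n-\operatorname{rank}[A,B]. \tag{2}$$

**Proposition 1 (PBH Test, Symmetric Case; cf. [10]).** For a pair as in (1),
$$\operatorname{rank}Q(A,B)=n-\sum_{\lambda\in\mathbb R}\dim W_\lambda,\qquad \text{s-dim}(A,B)=n-\sum_{\lambda\ge0}\dim W_\lambda .$$

Indeed, $(\operatorname{im}Q)^\perp$ is the largest $A$-invariant subspace of $\ker B^\top$, which is $\bigoplus_\lambda W_\lambda$ by the spectral theorem. Thus (1) splits into a controllable system on $\operatorname{im}Q$ and the equations $\dot z=\lambda z$ on the spaces $W_\lambda$.

### B. Graph Theory

We index the rows of $[\bar A,\bar B]$ by the set $\mathcal X$ of states, and its columns by $\mathcal X\cup\mathcal U$, where $\mathcal U$ is the set of inputs. The digraph $\mathcal D(\bar A,\bar B)$ has an edge $j\to i$, with *tail* $j$ and *head* $i$, whenever entry $(i,j)$ is a $\star$. For $S\subseteq\mathcal X$, the set $\mathcal N(S)$ consists of the tails of the edges with head in $S$. Self-loops and pairs of opposite edges count as cycles of lengths one and two. A set of states is *independent* if it spans no edge, self-loops included.

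Let $\mathcal X_r$ be the set of states reachable by a path from an input, and let $\mathcal X_u=\mathcal X\setminus\mathcal X_r$. The pair is *irreducible* if $\mathcal X_u=\emptyset$. By symmetry, no edge joins $\mathcal X_r$ and $\mathcal X_u$. Listing $\mathcal X_r$ first therefore gives
$$\bar A=\begin{bmatrix}\bar A_{11}&0\\0&\bar A_{22}\end{bmatrix},\qquad \bar B=\begin{bmatrix}\bar B_1\\0\end{bmatrix}, \tag{3}$$
where $(\bar A_{11},\bar B_1)$ is irreducible. Either diagonal block may be empty.

A *matching* is a set of edges with distinct tails and distinct heads. The largest size of a matching is the *term rank*, $\text{t-rank}[\bar A,\bar B]$. By the permutation expansion of minors, it bounds $\operatorname{rank}[A,B]$ from above for every realization.

**Proposition 2 (Hall [11]).** A set $T\subseteq\mathcal X$ is the set of heads of a matching if and only if $|\mathcal N(S)|\ge|S|$ for all $S\subseteq T$.

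### C. Null Sets

The terms *null* and *almost every* refer to Lebesgue measure.

**Proposition 3 ([12, Lemma 7.25]).** If $\Omega\subseteq\mathbb R^k$ is open and $F:\Omega\to\mathbb R^k$ is continuously differentiable, then $F$ maps null subsets of $\Omega$ to null sets.

## IV. Analysis of Structural Stabilizability

### A. The Graph-Theoretic Criterion

By Proposition 1, we need weights for which the spaces $W_\lambda$ are small. For $\lambda=0$ this is a question of rank. The first lemma is known in substance [4, Corollary 1]. We prove it by the classical splitting of a matching into paths, 2-cycles and odd cycles.

**Lemma 1.** *Every structural pair has a realization with all $\star$-entries nonzero and $\operatorname{rank}[A,B]=\text{t-rank}[\bar A,\bar B]$.*

We now hold these weights fixed and vary only one number per state. For a positive diagonal matrix $D$, the pair $(DAD,DB)$ is again a realization, with the same nonzero positions. The rank is also unchanged, because
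$$[DAD,DB]=D\,[A,B]\,\operatorname{diag}(D,I_m). \tag{4}$$
This freedom is enough to deal with all nonzero eigenvalues at once.

**Lemma 2.** *Let $(A,B)$ be a realization of an irreducible structural pair, with all $\star$-entries nonzero. For almost every $\tau\in(0,\infty)^n$, the matrix $D=\operatorname{diag}(\tau_1^{-1/2},\dots,\tau_n^{-1/2})$ satisfies*
$$W_\lambda(DAD,DB)=\{0\}\quad\text{for all }\lambda\ne0 .$$

The reason is a count. An eigenvector with support $S$, taken up to scale, and its nonzero eigenvalue have $|S|$ degrees of freedom between them. They determine the $|S|$ numbers $\tau_i$, $i\in S$. If the mode is uncontrollable, an edge entering $S$ removes one degree of freedom, so these numbers are confined to a null set.

The two lemmas solve Problem 1.

**Theorem 1 ([3, Theorem 1]).** *A structural pair $(\bar A,\bar B)$, with $\bar A$ symmetric, is structurally stabilizable if and only if, in $\mathcal D(\bar A,\bar B)$,*

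1. *every state in $\mathcal X_u$ has a self-loop, and*
2. *$|\mathcal N(S)|\ge|S|$ for every $S\subseteq\mathcal X_r$.*

*In that case there is a stabilizable realization in which all $\star$-entries are nonzero and $(A_{11},B_1)$ is controllable.*

**Remark 2.** Two ingredients of the earlier proof now come out as consequences. When $\mathcal X_u=\emptyset$, the last assertion of Theorem 1 is the hard direction of the symmetric structural controllability theorem [4], [5]. Also, apply Lemma 2 to any symmetric $A$, with $B$ the all-ones column. An eigenspace of dimension at least two contains a nonzero vector orthogonal to $DB$, so the nonzero eigenvalues of $DAD$ are simple for almost every $\tau$.

### B. Dimension of the Stabilizable Subspace

Neither lemma assumes Hall's condition, so both apply to Problem 2.

**Theorem 2 ([3, Theorem 2]).** *Write a structural pair, with $\bar A$ symmetric, in the form (3), and let $r=\text{t-rank}[\bar A_{11},\bar B_1]$.*

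1. *If the pair is irreducible, then $\text{m-dim}(\bar A,\bar B)=r$. This is also the generic dimension of the controllable subspace: $\operatorname{rank}Q(A,B)=r$ outside the zero set of a nonzero polynomial in the weights.*
2. *In general, for any vertex-disjoint cycles $\mathcal C_1,\dots,\mathcal C_k$ in $\mathcal X_u$ and any independent set $\mathcal I\subseteq\mathcal X_u$,*
$$r+\sum_{i=1}^k\left\lceil\frac{|\mathcal C_i|}{2}\right\rceil\ \le\ \text{m-dim}(\bar A,\bar B)\ \le\ r+|\mathcal X_u|-|\mathcal I| .$$

## V. Illustrative Example

Take the undirected path on the states $1,\dots,5$, without self-loops, with a single input $u$ acting on state $3$. The edge $u\to3$ and the 2-cycles on $\{1,2\}$ and $\{4,5\}$ form a matching of size five, so the conditions of Theorem 1 hold.

Unit weights give $\operatorname{rank}[A,B]=5$. They do not give a stabilizable pair, since $(1,1,0,-1,-1)^\top\in W_1$. After scaling, $v\in W_\lambda(DAD,DB)$ means that $w=Dv$ satisfies $w_3=0$, $w_2+w_4=0$ and
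$$w_2=\lambda\tau_1w_1,\quad w_1=\lambda\tau_2w_2,\quad w_5=\lambda\tau_4w_4,\quad w_4=\lambda\tau_5w_5 .$$
A nonzero solution exists exactly when $\lambda^2\tau_1\tau_2=\lambda^2\tau_4\tau_5=1$. The exceptional scalings thus form the hypersurface $\tau_1\tau_2=\tau_4\tau_5$, and every other scaling makes the network controllable.

## VI. Conclusion

We proved the structural stabilizability criterion for undirected networks in two steps. On the reachable part, a matching handles the zero eigenvalue, and a diagonal scaling handles all the others. The same steps give the maximum dimension of the stabilizable subspace for irreducible pairs, and the bounds of [3] for reducible ones.

## Appendix

**Proof of Lemma 1.** Take a maximum matching. Its edges form vertex-disjoint directed paths and cycles. Since $\bar A$ is symmetric, we may replace each even cycle by 2-cycles on consecutive pairs of its vertices, which keeps the size of the matching.

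Give weight $1$ to the matching edges and to the reverses of those that join states. Give weight $0$ to all other edges. Consider the square submatrix of $[A,B]$ whose rows are the heads and whose columns are the tails of the matching. It is block diagonal, with one block for each path or cycle, and each block is nonsingular:

- For a path $i_0\to\dots\to i_\ell$, row $i_h$ has a $1$ in column $i_{h-1}$, and its only other possible nonzero entry is in column $i_{h+1}$. The block is triangular with unit diagonal.
- For a self-loop or a 2-cycle, the block is a permutation matrix.
- For a cycle of odd length $\ell\ge3$, a kernel vector satisfies $z_{h+2}=-z_h$, with indices modulo $\ell$. Hence $z_h=z_{h+2\ell}=(-1)^\ell z_h$, so $z=0$.

Now add a small $\varepsilon>0$ to every $\star$-entry. These entries become positive, $A$ stays symmetric, and the submatrix stays nonsingular. ∎

**Proof of Lemma 2.** We write $z_S$ for the restriction of a vector $z$ to $S$. For each nonempty $S\subseteq\mathcal X$, fix a state $s\in S$ and define the smooth map $F_S:(\mathbb R\setminus\{0\})^S\to\mathbb R^S$ by
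$$F_S(z)_i=\frac{1}{z_s z_i}\sum_{j\in S}A_{ij}z_j,\qquad i\in S. \tag{5}$$
A path from an input to $s$ contains an edge with head in $S$ and tail $q\notin S$. Fix such an edge, and let $c$ be column $q$ of $[A,B]$. Then $c_S\neq0$, so
$$H_S=\{z\in(\mathbb R\setminus\{0\})^S: c_S^\top z=0\}$$
lies in a hyperplane. By Proposition 3, $F_S(H_S)$ is null in $\mathbb R^S$. These finitely many sets do not depend on $\tau$. Hence almost every $\tau$ satisfies
$$\tau_S\notin F_S(H_S)\quad\text{for all nonempty }S\subseteq\mathcal X. \tag{6}$$

Fix such a $\tau$, and suppose that $0\ne v\in W_\lambda(DAD,DB)$ with $\lambda\ne0$. Then $w=Dv$ satisfies
$$(Aw)_i=\lambda\tau_iw_i\quad(i\in\mathcal X),\qquad B^\top w=0. \tag{7}$$
Let $S$ be the support of $w$, with $s$, $q$ and $c$ as chosen above. Rescale $w$ so that $w_s=\lambda$. Then (7) gives $\tau_S=F_S(w_S)$.

If $q$ is an input, then $c^\top w=0$ because $B^\top w=0$. If $q$ is a state, then symmetry and $q\notin S$ give $c^\top w=(Aw)_q=\lambda\tau_qw_q=0$. In both cases $w_S\in H_S$, which contradicts (6). ∎

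In the two remaining proofs, the necessity arguments and the treatment of $\bar A_{22}$ follow the ideas of [3].

**Proof of Theorem 1.** *(If)* By Condition 2 and Proposition 2, $\text{t-rank}[\bar A_{11},\bar B_1]=|\mathcal X_r|$. Take the realization of $(\bar A_{11},\bar B_1)$ given by Lemma 1, and scale it as in Lemma 2. The resulting pair $(A_{11},B_1)$ has $W_\lambda=\{0\}$ for $\lambda\neq0$, and it has $W_0=\{0\}$ by (2) and (4). It is therefore controllable.

By Condition 1, we may give $A_{22}$ the value $-1$ on the diagonal and a small $\varepsilon>0$ at its other $\star$-entries. Then $A_{22}$ is negative definite, so the whole pair is stabilizable. All its $\star$-entries are nonzero.

*(Only if)* Let $(A,B)$ be any realization. If Condition 1 fails, then $A_{22}$ has a zero diagonal entry and is not negative definite. It has an eigenvector with eigenvalue $\lambda\ge0$, and this vector, extended by zeros, lies in $W_\lambda$.

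If Condition 2 fails for a set $S$, then the $|S|$ corresponding rows of $[A,B]$ are supported on fewer than $|S|$ columns. They are linearly dependent, so $W_0\ne\{0\}$.

In either case $(A,B)$ is not stabilizable, by Proposition 1. ∎

**Proof of Theorem 2.** 1) By Proposition 1 and (2), every realization satisfies
$$\operatorname{rank}Q(A,B)\le\text{s-dim}(A,B)\le\operatorname{rank}[A,B]\le r .$$
Lemmas 1 and 2, together with (4), give a realization with $\operatorname{rank}[A,B]=r$ and $W_\lambda=\{0\}$ for all $\lambda\ne0$. For it, equality holds throughout. Thus $\text{m-dim}(\bar A,\bar B)=r$, and some $r\times r$ minor of $Q$ is a nonzero polynomial in the weights. Outside the zero set of that minor, $\operatorname{rank}Q=r$.

2) By (3), $\text{s-dim}(A,B)=\text{s-dim}(A_{11},B_1)+\nu(A_{22})$, where $\nu$ counts negative eigenvalues with multiplicity. The two blocks have separate weights, so part 1 gives
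$$\text{m-dim}(\bar A,\bar B)=r+\max_{A_{22}}\nu(A_{22}).$$

For the upper bound, note that the quadratic form of $A_{22}$ vanishes on the space of vectors supported on $\mathcal I$. That space meets the span of the eigenvectors with negative eigenvalues only in $0$. Hence $\nu(A_{22})\le|\mathcal X_u|-|\mathcal I|$.

For the lower bound, note that the principal subpattern on the vertices of $\mathcal C_i$ has full term rank. Lemma 1, applied with no inputs, gives it a nonsingular realization $M_i$. One of $M_i$ and $-M_i$ has at least $\lceil|\mathcal C_i|/2\rceil$ negative eigenvalues. Use these matrices as diagonal blocks of $A_{22}$, and set its other entries to zero. If nonzero weights are required, a sufficiently small perturbation supplies them without decreasing $\nu$. ∎

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, no. 3, pp. 201–208, 1974.

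[2] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 2, pp. 203–212, 1976.

[3] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "Resilient structural stabilizability of undirected networks," arXiv:1810.00126. We refer to the revised arXiv version, which corrects Theorem 2 of the conference version.

[4] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "Structural target controllability of undirected networks," arXiv:1809.06773, 2018.

[5] T. Menara, D. S. Bassett, and F. Pasqualetti, "Structural controllability of symmetric networks," *IEEE Trans. Autom. Control*, vol. 64, no. 9, pp. 3740–3747, 2019.

[6] B. Zhao, M. Z. Q. Chen, Y. Guan, and L. Wang, "Controllability of heterogeneous multi-agent networks," arXiv:1708.02998, 2017.

[7] J.-P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Trans. Autom. Control*, vol. 21, no. 1, pp. 129–131, 1976.

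[8] F. Liu and A. S. Morse, "A graphical characterization of structurally controllable linear systems with dependent parameters," arXiv:1707.08243, 2017.

[9] K. Uhlenbeck, "Generic properties of eigenfunctions," *Amer. J. Math.*, vol. 98, pp. 1059–1078, 1976.

[10] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[11] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, pp. 26–30, 1935.

[12] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
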